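# Inferring hidden states in linear Langevin networks: A cubic law for the dissipation

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much entropy a network must produce if its hidden nodes are to be inferred from the trajectories of a few observed ones. The setting is stable linear Langevin dynamics with isotropic noise and arbitrary couplings. Let $d$ be the variance explained by $m$ observed trajectories, in units of the largest principal variance. Let $\lambda$ be the slowest relaxation rate of the equilibrium dynamics with the same steady state. We prove that the entropy production rate always obeys $\sigma\ge(\pi^2/12)\lambda(d-m)^3/m^2$, so that detailed balance forces $d\le m$. We then find the exact asymptotic minimum of $\sigma$ when $d/m$ is large compared with the condition number of the steady state covariance. It equals $c(\phi)\lambda d^3/m^2$, where $\phi$ is the explained fraction of the total variance, and it is attained by chains with antisymmetric couplings. The explicit function $c$ is constant, $c\approx6.3$, up to a threshold $\phi_c\approx0.42$, and diverges as $\phi\to1$.

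## I. Introduction

Experiments on a large fluctuating system usually follow only a few of its degrees of freedom. In a biochemical network, for instance, a handful of concentrations are recorded and the rest have to be inferred. Such networks also consume free energy. This can help the observer, because steady state currents carry fluctuations from the hidden part of the network to the observed part.

Bravi, Opper and Sollich [1] calculated the inference error for linear Langevin dynamics with random Gaussian couplings. Their result depends on the ratio $\alpha$ of observed to hidden nodes and on the symmetry of the couplings, and so covers both equilibrium and non-equilibrium networks. Its critical behavior was analyzed in [2]. These studies fix an ensemble and compute the error. We ask a converse question: *what is the least entropy production at which a linear network can reach a given inference error?*

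Thermodynamic limits on sensing have been studied for biochemical readouts [3], and through second-law inequalities that are linear in an information flow [4,5]. Closer to our setting, Dechant [6] bounded the power spectrum of an observable in terms of the entropy production and the rate $\lambda$ used below. Nagayama, Kolchinsky and Ito [7] bounded the dissipation needed for coherent oscillations in linear dynamics. It is also known that currents can speed up relaxation at fixed steady state [8], and that networks with oscillatory modes can have a long memory of their input [9,10]. To our knowledge, the cost of resolving many hidden modes through few observed nodes has not been determined.

We find that this cost is cubic in the number of modes resolved. For all stable linear networks with isotropic noise we prove a cubic lower bound, valid at any size. We then obtain the optimal coefficient, in the limit where the number of modes resolved per observed node is large compared with the condition number of the steady state covariance. For an isotropic steady state and $\alpha\to0$, it follows that removing a fixed fraction of the inference error costs an entropy production per node proportional to $\alpha^{-2}$, with an exactly known prefactor.

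The exponent has a simple origin. An observed node can resolve only of order one mode in a frequency band of width $\lambda$, in the spirit of the time–bandwidth theorem [11]. Resolving $d$ modes with $m$ nodes therefore takes frequencies up to $\lambda d/m$, and a mode of frequency $\omega$ dissipates $\omega^2/\lambda$. The same count gives the kinetic energy of fermions in one dimension. To make it exact we use the decay of eigenvalues for Lyapunov equations with low rank forcing, an idea from numerical analysis and network control [12–14].

Section II expresses the error and the dissipation in common variables. Section III proves the general bound. Section IV derives the optimal coefficient, constructs networks that attain it and compares them with those of [1]. Section V discusses open questions, and two appendices contain the required properties of the Kalman filter.

## II. Model and general expression for the explained variance

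We consider $n=N^{\rm s}+N^{\rm b}$ real variables. Of these, $m=N^{\rm s}\ge1$ are observed and $N^{\rm b}$ are hidden, and $\alpha=N^{\rm s}/N^{\rm b}$. They evolve as

$$
\partial_t x=Kx+\xi,\qquad \langle\xi(t)\xi(t')^{\mathsf T}\rangle=\mathbb 1\,\delta(t-t'). \tag{1}
$$

This is the model of [1] with equal noise strength on all nodes. By a *network* we mean the stationary process (1) for any $K$ whose eigenvalues have negative real parts. Traces are unnormalized, $\|\cdot\|$ is the operator norm, $\|\cdot\|_2$ is the Frobenius norm, and a subscript $+$ on a bracket denotes the positive part.

The steady state covariance solves $KC_0+C_0K^{\mathsf T}+\mathbb 1=0$. Write

$$
K=-S+V,\qquad S=\tfrac12C_0^{-1}.
$$

Then $-S$ is the equilibrium drift with the same steady state, and $VC_0$ is antisymmetric. For variables that are even under time reversal, the entropy production rate is [6,7]

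$$
\sigma=2\,\mathrm{Tr}(VC_0V^{\mathsf T}).
$$

It vanishes exactly when detailed balance holds. We denote the smallest and largest eigenvalues of $S$ by $\lambda$ and $\kappa\lambda$, so that $\kappa$ is the condition number of $C_0$.

Let $C$ be the posterior covariance of $x(0)$ given the entire observed trajectory. We measure the explained and the total variance in units of $\|C_0\|=1/(2\lambda)$:

$$
d=2\lambda\,\mathrm{Tr}(C_0-C),\qquad n_*=2\lambda\,\mathrm{Tr}\,C_0 .
$$

Thus $d$ is an effective number of resolved modes, and $n/\kappa\le n_*\le n$. The inference error of [1] is $\mathrm{Tr}\,C/N^{\rm b}=(n_*-d)/(2\lambda N^{\rm b})$.

In all derivations we rescale $t$ and $x$ so that $\lambda=1$. The variable $y=C_0^{-1/2}x$ has unit covariance, noise covariance $2S$ and drift

$$
F=-S+i\Omega,\qquad i\Omega=C_0^{-1/2}VC_0^{1/2}.
$$

Since $i\Omega$ is real and antisymmetric, $\Omega$ is Hermitian. Let $E$ be the posterior covariance of $y(0)$, and put $R=\mathbb 1-E$ and $D=S^{-1}$. Then $0\le R\le\mathbb 1$, $\kappa^{-1}\mathbb 1\le D\le\mathbb 1$, and

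$$
d=\mathrm{Tr}(DR),\qquad n_*=\mathrm{Tr}\,D,\qquad \sigma=\mathrm{Tr}(D\Omega^2). \tag{2}
$$

The power spectrum of $y$ is $Y(\omega)=(i\omega-F)^{-1}\,2S\,[(i\omega-F)^{-1}]^*$. Because $i\omega-F=S+i(\omega-\Omega)$, the cross terms in its inverse cancel:

$$
2Y(\omega)^{-1}=S+(\omega-\Omega)D(\omega-\Omega). \tag{3}
$$

The observations have the form $Hy$, where $H$ is an $m\times n$ matrix of rank $m$. It is convenient to allow independent white measurement noise of intensity $\varepsilon^2\ge0$. The Wiener smoothing formula [15] gives

$$
R=\int\frac{d\omega}{2\pi}\,\Psi\Psi^*,\qquad \Psi(\omega)=YH^{\mathsf T}(\varepsilon^2+HYH^{\mathsf T})^{-1/2}. \tag{4}
$$

As $\varepsilon\to0$, $R$ increases to its value for exact observations. Since $\mathrm{Tr}(\Psi^*Y^{-1}\Psi)\le m$, Eq. (3) shows that at every frequency

$$
\|S^{1/2}\Psi\|_2^2+\|D^{1/2}(\omega-\Omega)\Psi\|_2^2\le2m. \tag{5}
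$$

This limits the variance that can be explained per unit bandwidth. It also says that the variance explained at frequency $\omega$ belongs mainly to modes of $\Omega$ with eigenvalue near $\omega$.

## III. Lower bound by frequency decomposition

Equation (5) already gives a cubic law, with no limit taken and no restriction on $\kappa$.

**Theorem 1.** *Every network satisfies*

$$
\sigma\ \ge\ \frac{\pi^2}{12}\,\lambda\,\frac{(d-m)_+^3}{m^2}. \tag{6}
$$

*Proof.* At each frequency put

$$
a=\|D^{1/2}\Psi\|_2,\qquad b=\|D^{1/2}\Omega\Psi\|_2,\qquad p=\|D^{1/2}(\omega-\Omega)\Psi\|_2 .
$$

By (2), (4) and $R\le\mathbb 1$, we have $\int a^2\,d\omega/2\pi=d$ and $\int b^2\,d\omega/2\pi\le\sigma$. The triangle inequality gives $b^2\ge(|\omega|a-p)^2$. Equation (5) and $D\le S$ give $a^2+p^2\le2m$. Hence, for any $\mu>0$,

$$
\mu^2a^2-b^2\le\mu^2a^2-(|\omega|a-p)^2\le2m\,e(\omega),
$$

where $e(\omega)$ is the positive eigenvalue of the quadratic form in $(a,p)$ in the middle. Its characteristic equation reads $\omega^2=(1+1/e)(\mu^2-e)$, so $e$ decreases from $\mu^2$ to $0$ as $|\omega|$ grows. Therefore

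$$
\int e\,d\omega=2\int_0^{\mu^2}\!\sqrt{(1+1/e)(\mu^2-e)}\,de
\le2\int_0^{\mu^2}\!(1+e^{-1/2})\sqrt{\mu^2-e}\,de=\tfrac43\mu^3+\pi\mu^2 .
$$

It follows that $\sigma\ge\mu^2(d-m)-4m\mu^3/(3\pi)$. For $d>m$, the choice $\mu=\pi(d-m)/(2m)$ gives (6). ∎

At equilibrium, then, $d\le m$. The complete history of a node explains at most the variance of one principal component, however the couplings are chosen.

## IV. Minimal dissipation by mode counting

### A. Main result

To state the optimal coefficient, define

$$
f(T)=T\coth T-1,\qquad g(T)=1-f'(T)=1-\coth T+\frac{T}{\sinh^2T}.
$$

Since $f''=2f/\sinh^2T>0$, the function $g$ decreases from $g(0)=1$, and it tends to zero exponentially. For $0\le\nu<1$ and $0<\phi\le1$ put

$$
I_r(\nu)=\int_0^\infty\big(g(T)-\nu\big)_+^{\,r}\,dT,\qquad
c(\phi)=\frac{\pi^2}{3}\sup_{0\le\nu<\phi}\frac{(1-\nu/\phi)^3}{I_{3/2}(\nu)^2}, \tag{7}
$$

and set $c(0)=\pi^2/[3I_{3/2}(0)^2]$.

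**Theorem 2.** *(a) Along any sequence of networks with $m\kappa/d\to0$ and $d/n_*\to\phi\in[0,1]$,*

$$
\liminf\ \frac{m^2\sigma}{\lambda d^3}\ \ge\ c(\phi).
$$

*(b) For every $\phi\in[0,1)$ and every sequence of sizes with $m/n\to0$, there are networks with $\kappa=1$, $d/m\to\infty$ and $d/n_*\to\phi$ for which $m^2\sigma/(\lambda d^3)\to c(\phi)$.*

The number $m$ may stay fixed or grow. We prove (a) in Secs. IV B and IV C, where we may take $\varepsilon>0$ so small that $d$ changes by less than one. Part (b) is proved in Sec. IV D.

### B. A single frequency band

Let $E_+$ and $E_-$ be the posterior covariances of $y(0)$ given only past and only future observations, respectively. As recalled in Appendix A,

$$
E^{-1}=B_++B_-,\qquad B_\pm=E_\pm^{-1}-\tfrac12>0. \tag{8}
$$

A *band* of width $\ell$ is the spectral subspace of $\Omega$ for an interval of length $\ell$. We write $\Pi$ for the projection onto it and $N_\ell=m\ell/2\pi$. The following lemma, proved in Appendix B, limits how many directions in a band either filter can determine accurately.

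**Lemma 1.** *Fix $t_0,\delta>0$, and let $\ell/\kappa$ exceed a constant depending only on $t_0$ and $\delta$. Then the eigenvalues $\beta_1^\pm\ge\beta_2^\pm\ge\dots$ of the compression of $B_\pm$ to any subspace of a band of width $\ell$ satisfy*

$$
\beta_i^\pm\le\tfrac12\coth(i/N_\ell)+\delta\qquad\text{for all } i\ge t_0N_\ell .
$$

We now combine the two filters. For $w\ge0$ let

$$
\Phi(w)=\sup_{T\ge0}\,[(1-w)T-f(T)]=\int_0^\infty(g(T)-w)_+\,dT .
$$

**Lemma 2.** *For fixed $w>0$ and $\ell/\kappa\to\infty$, uniformly over networks and bands,*

$$
\mathrm{Tr}(\Pi R\Pi-w\Pi)_+\le N_\ell\,[\Phi(w)+o(1)]. \tag{9}
$$

*Proof.* Let $Q\le\Pi$ project onto the positive spectral subspace of $\Pi R\Pi-w\Pi$. Let $r$ be its rank and $T=r/N_\ell$. The left side of (9) equals $(1-w)r-\mathrm{Tr}(QE)$.

The compression of the inverse of a positive matrix dominates the inverse of its compression. Also, by Lidskii's theorem [16, Sec. III.4], the eigenvalues of a sum of two Hermitian matrices majorize the sums of their oppositely ordered eigenvalues. With (8) and the convexity of the reciprocal, these two facts give

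$$
\mathrm{Tr}(QE)\ge\sum_{i=1}^r\frac1{\beta_i^++\beta^-_{r+1-i}},
$$

where the $\beta_i^\pm$ refer to the range of $Q$.

Put $v(t,t')=2/(\coth t+\coth t')$, which is at most one and increases in both arguments. By Lemma 1, the $i$th term of the sum is at least $v\big(i/N_\ell,(r+1-i)/N_\ell\big)-2\delta$, except for at most $2t_0N_\ell$ values of $i$. By monotonicity,

$$
\sum_{i=1}^r v\Big(\frac i{N_\ell},\frac{r+1-i}{N_\ell}\Big)\ge N_\ell\int_0^T\frac{2\sinh t\,\sinh(T-t)}{\sinh T}\,dt=N_\ell f(T).
$$

For $2\delta<w$, the left side of (9) is therefore at most

$$
N_\ell\,[(1-w+2\delta)T-f(T)+2t_0]\le N_\ell\,[\Phi(w-2\delta)+2t_0].
$$

Since $\Phi$ is continuous and $t_0,\delta$ are arbitrary, (9) follows. ∎

### C. Summing over bands

Fix an integer $M\ge2$ and a number $\nu$ with $0\le\nu<\phi$. If $\phi=0$, take $\nu=0$ and read $\nu/\phi$ as zero. Put

$$
\rho=1-\nu/\phi,\qquad \Lambda=\frac{\pi\rho\,d}{m\,I_{3/2}(\nu)},\qquad \ell=\Lambda/M .
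$$

By assumption $\ell/\kappa\to\infty$. Partition the real line into sets $\Delta_j$, consisting of $2M$ intervals of length $\ell$ that cover $[-\Lambda,\Lambda]$ and the exterior set $\{|\omega|>\Lambda\}$. Let $\Pi_j$ be the corresponding spectral projections of $\Omega$.

We first match the frequency $\omega$ to the spectrum of $\Omega$. For $\omega\in\Delta_j$, put $\Psi'=(\mathbb 1-\Pi_j)\Psi$, and let $s(\omega)$ be the distance to the nearest of the $2M+1$ endpoints. Equation (5) gives $\|\Psi\|_2^2\le2m$ and $\|(\omega-\Omega)\Psi\|_2^2\le2m\kappa$. Hence $\|\Psi'\|_2^2\le2m\min(1,\kappa/s^2)$, and

$$
\int\frac{d\omega}{2\pi}\|\Psi'\|_2^2\le\frac4\pi(2M+1)\,m\sqrt\kappa=o(d).
$$

The triangle inequality in $L^2$ then yields

$$
(1-o(1))\,d\le\sum_jd_j,\qquad d_j=\int_{\Delta_j}\frac{d\omega}{2\pi}\|D^{1/2}\Pi_j\Psi\|_2^2 .
$$

For the two intervals adjacent to zero we use $d_j\le2N_\ell$. For the other sets put $w_j=\inf_{\Delta_j}(\nu+\omega^2/\Lambda^2)>0$. Because $0\le D\le\mathbb 1$,

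$$
d_j\le\mathrm{Tr}(D\Pi_jR\Pi_j)\le w_j\mathrm{Tr}(D\Pi_j)+\mathrm{Tr}(\Pi_jR\Pi_j-w_j\Pi_j)_+ .
$$

Since $\sum_jw_j\Pi_j\le\nu+\Omega^2/\Lambda^2$, Eq. (2) shows that the first terms on the right sum to at most $\nu n_*+\sigma/\Lambda^2$. The second term vanishes for the exterior set, where $w_j\ge1$. By Lemma 2 and the monotonicity of $\Phi$, the remaining second terms sum to at most

$$
\frac{m\Lambda}{2\pi}\int_{-\infty}^\infty\Phi(\nu+u^2)\,du+o(d)=\frac{2m\Lambda}{3\pi}I_{3/2}(\nu)+o(d)=\tfrac23\rho d+o(d).
$$

Collecting terms, and using $\nu n_*=(1-\rho+o(1))d$ and $N_\ell=O(d/M)$, we obtain

$$
\frac{\sigma}{\Lambda^2}\ge\Big[\frac\rho3-O(1/M)-o(1)\Big]d .
$$

Take the limit along the sequence and then let $M\to\infty$. This gives $\liminf m^2\sigma/d^3\ge\pi^2\rho^3/[3I_{3/2}(\nu)^2]$. The supremum over $\nu$ proves Theorem 2(a). ∎

### D. Optimal networks

We construct a chain of $L$ nodes whose first node is observed exactly. Fix $\nu\in[0,1)$, which will be the argument of all the $I_r$ in this subsection. Let $T(u)$ be the length of the set $\{t>0:g(t)>\nu+u^2\}$. This function is even, has bounded support and is continuous for $u\neq0$. Exchanging the order of integration gives

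$$
\int T\,du=2I_{1/2},\qquad \int u^2T\,du=\tfrac23I_{3/2},\qquad \int[T-f(T)]\,du=2(I_{3/2}+\nu I_{1/2}). \tag{10}
$$

Put $\Lambda=\pi L/I_{1/2}$ and define frequencies $\omega_1<\dots<\omega_L$ by

$$
\int_{-\infty}^{\omega_a}\frac{d\omega}{2\pi}\,T(\omega/\Lambda)=a-\tfrac12 .
$$

The uniform probability measure on these points is symmetric. Its Jacobi matrix therefore has zero diagonal, and we call its off-diagonal entries $j_1,\dots,j_{L-1}$. Take $K=-\mathbb 1+J$, where $J_{a,a+1}=-J_{a+1,a}=j_a$ and all other entries of $J$ vanish. Then $S=\mathbb 1$, and $\Omega=-iJ$ is conjugate to the Jacobi matrix by a diagonal unitary matrix. Equations (2) and (4) give

$$
\sigma=\sum_a\omega_a^2,\qquad d=\int\frac{d\omega}{2\pi}\,\frac{2\sum_al_a^2}{\sum_al_a},\qquad l_a=\frac1{1+(\omega-\omega_a)^2}. \tag{11}
$$

Let $L\to\infty$, and consider $\omega$ near $\Lambda u$, where $u\ne0$ and $T=T(u)>0$. There the $\omega_a$ approach a lattice of spacing $2\pi/T$. The sums in (11) approach the corresponding lattice sums. Indeed, the spacings are bounded below within a small fixed multiple of $\Lambda$ from $\omega$, and all more distant points contribute $O(L/\Lambda^2)$.

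For a lattice and $z>0$,

$$
\sum_{q\in\mathbb Z}\frac1{z^2+(\omega-2\pi q/T)^2}=\frac T{2z}\,\frac{\sinh zT}{\cosh zT-\cos\omega T}.
$$

The average of the logarithm of this expression over a period is $\ln[T(1-e^{-2zT})/2z]$. Applying $-\partial_z$ at $z=1$ shows that the integrand in (11) has the period average

$$
1-\frac{2T}{e^{2T}-1}=T-f(T).
$$

The integrand is also at most $2\max_al_a$. It is thus bounded by $2$, and frequencies outside $[\omega_1,\omega_L]$ contribute $O(1)$ to $d$. Dominated convergence, applied to its averages between consecutive $\omega_a$, now gives $d$. Weak convergence of the distribution of the $\omega_a/\Lambda$ gives $\sigma$. By (10),

$$
d\sim\frac\Lambda\pi(I_{3/2}+\nu I_{1/2}),\qquad \sigma\sim\frac{\Lambda^3}{3\pi}I_{3/2}.
$$

Consequently

$$
\frac dL\to\phi(\nu)=\nu+\frac{I_{3/2}}{I_{1/2}},\qquad
\frac{\sigma}{d^3}\to\frac{\pi^2I_{3/2}}{3(I_{3/2}+\nu I_{1/2})^3}=\frac{\pi^2}{3}\,\frac{[1-\nu/\phi(\nu)]^3}{I_{3/2}^2}. \tag{12}
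$$

The last expression is at most $c(\phi(\nu))$ by (7), and at least $c(\phi(\nu))$ by part (a). It therefore equals $c(\phi(\nu))$.

The function $\phi(\nu)$ is continuous, stays below one and tends to one as $\nu\to1$. It starts from

$$
\phi_c=\phi(0)=I_{3/2}(0)/I_{1/2}(0).
$$

Taking $m$ independent chains leaves $m^2\sigma/d^3$ unchanged. Adding uncoupled hidden nodes of unit decay rate increases $n_*=n$ and leaves $d$ and $\sigma$ unchanged.

For $\phi\ge\phi_c$, choose $\nu$ with $\phi(\nu)=\phi$ and use $m$ chains of length $\lfloor n/m\rfloor$. For $\phi<\phi_c$, use $m$ chains with $\nu=0$, where $L\to\infty$ and $mL/n\to\phi/\phi_c$. In both cases leave the other nodes uncoupled. In the second case $m^2\sigma/d^3\to c(0)$. This is at most $c(\phi)$ by (7), and hence equal to it by part (a). Theorem 2(b) follows. ∎

The function $T$ has a physical meaning: it is the round trip time of a wave packet in the chain. The packet is seen when it leaves the observed node and again when it returns. In between, its uncertainty is that of an Ornstein–Uhlenbeck bridge, which is the function $v$ of Lemma 2.

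### E. Threshold and limit of few observations

We have just shown that

$$
c(\phi)=\frac{\pi^2}{3I_{3/2}(0)^2}\qquad\text{for }0\le\phi\le\phi_c .
$$

Numerical quadrature gives $I_{3/2}(0)\approx0.722$ and $I_{1/2}(0)\approx1.726$, so that $c(0)\approx6.3$ and $\phi_c\approx0.42$.

Since $I_{3/2}'=-\frac32I_{1/2}$, the ratio in (7) has logarithmic derivative $3(1/\phi_c-1/\phi)$ at $\nu=0$. Hence $c(\phi)>c(0)$ for $\phi>\phi_c$, and $c$ is not analytic at $\phi_c$. Below this threshold the optimal networks constructed above leave a fraction $1-\phi/\phi_c$ of the nodes uncoupled. Above it they use asymptotically all of them.

As $\nu\to1$, the expansion $g(T)=1-2T/3+O(T^3)$ gives $I_{3/2}\sim\frac35(1-\nu)^{5/2}$ and $I_{1/2}\sim(1-\nu)^{3/2}$. Equation (12) then yields

$$
c(\phi)\sim\frac{4\pi^2}{125\,(1-\phi)^2}\qquad(\phi\to1). \tag{13}
$$

We can now answer our question in the variables of [1].

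**Corollary.** *Fix $0<\phi<1$. Among networks of given sizes with $C_0=\mathbb 1/(2\lambda)$ and inference error at most $(1-\phi)/(2\lambda)$, the least entropy production per node satisfies*

$$
\inf\frac\sigma n\ \sim\ \frac{\lambda\,c(\phi)\,\phi^3}{\alpha^2}\qquad\text{as }\alpha\to0, \tag{14}
$$

*uniformly in $N^{\rm s}\ge1$.*

*Proof.* Here $\kappa=1$ and $n_*=n$, and the constraint reads $d/n\ge\phi+O(\alpha)$. By (7), $c(\phi)\phi^3$ is a supremum of nondecreasing convex functions of $\phi$. It is finite for $\phi<1$, so it is nondecreasing and continuous on $(0,1)$. Part (a), applied to subsequences on which $d/n$ converges, gives the lower bound. Part (b), applied with slightly larger $\phi$, gives the upper bound. ∎

### F. Comparison with Gaussian couplings

This subsection takes a formal limit of the mean-field equation of [1] and is not used in any proof. Let $K=-\mathbb 1+J$, where $J$ is antisymmetric with Gaussian entries of variance $j^2/N^{\rm b}$. In the notation of [1] this is the case $\eta=-1$, $k=j$. The posterior power spectrum then obeys

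$$
-\omega^2=\Big[-\frac1{\tilde C}+\frac{(1+\alpha)j^2}{1+j^2\tilde C}+1\Big](1+2j^2\tilde C)^2 .
$$

Set $j=\sqrt s/\alpha$, so that $\alpha^2\sigma/n\to s$, and let $\alpha\to0$ at fixed $u=\alpha\omega$ and $\tilde C/\alpha$. Solving the resulting quadratic equation and integrating over frequency gives

$$
1-\phi=\int_{-2\sqrt s}^{2\sqrt s}\frac{du}{2\pi}\Big(\sqrt{1+T(u)^2}-1\Big),\qquad T(u)=\frac{\sqrt{4s-u^2}}{s}.
$$

Compared with the optimal chains, $T\coth T$ is replaced by $\sqrt{1+T^2}$, and the optimal frequency profile by a semicircle.

As $\phi\to1$ one finds $s\sim64/[9\pi^2(1-\phi)^2]$. By (13), random couplings then dissipate only $2000/(9\pi^4)\approx2.28$ times the minimum. As $\phi\to0$ one finds $s\sim\pi^2\phi^2/4$, whereas the minimum is of order $\phi^3$. In this regime it is wasteful to spread the currents over all nodes.

## V. Discussion and Conclusions

For stable linear networks with isotropic noise, inferring many hidden modes from few trajectories requires broken detailed balance. The dissipation grows at least as the cube of the number of modes resolved beyond the equilibrium limit $m$. When $d/m\gg\kappa$ we have found the exact leading cost and networks that attain it.

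The lower bounds use only the rank of $H$, so observing $m$ linear combinations of nodes cannot beat them. Theorem 1 also applies to real-time, noisy or discretely sampled observation, since each of these can only lower $d$.

Several questions remain. We do not know whether the condition $m\kappa/d\to0$ is needed in Theorem 2(a); without it we have only the smaller coefficient of Theorem 1. We have not determined the optimum at finite $d/m$, or for a prescribed anisotropic $C_0$, and we do not claim that chains are the only optimal networks. It would also be interesting to know whether a cubic law survives for nonlinear dynamics.

## Appendix A: Forward and backward Kalman filters

Let $\varepsilon>0$ and $W=H^{\mathsf T}H/\varepsilon^2$. The reversed process $y(-t)$ has drift $F^{\mathsf T}$ and the same noise covariance as $y(t)$. With $F_\pm=-S\pm i\Omega$, the stationary Kalman–Bucy equations [15] for the two time directions are

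$$
F_\pm E_\pm+E_\pm F_\pm^*+2S=E_\pm WE_\pm .
$$

A null vector of $E_\pm$ would contradict $S>0$, so $0<E_\pm\le\mathbb 1$. Past and future observations are conditionally independent given $y(0)$. Their contributions to the posterior precision therefore add, giving $E^{-1}=E_+^{-1}+E_-^{-1}-\mathbb 1$. This is the standard two-filter formula (8).

Since $F_\pm+F_\pm^*=-2S$, the matrices $R_\pm=\mathbb 1-E_\pm$ satisfy

$$
F_\pm R_\pm+R_\pm F_\pm^*=-E_\pm WE_\pm . \tag{A1}
$$

The right side has rank at most $m$. Equation (A1) is unchanged if $F_\pm$ is replaced by $G=-S\pm i(\Omega-\omega_0)$, for any real $\omega_0$.

For $\mathrm{Re}\,\zeta>0$ put $b_\zeta(z)=(z+\bar\zeta)/(z-\zeta)$. Direct multiplication gives

$$
R_\pm-b_\zeta(G)R_\pm b_\zeta(G)^*=2\,\mathrm{Re}\,\zeta\;(G-\zeta)^{-1}E_\pm WE_\pm\,[(G-\zeta)^{-1}]^* .
$$

If $b$ is a product of $k$ such factors, telescoping shows that

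$$
Z=R_\pm-b(G)R_\pm b(G)^*\ge0,\qquad \mathrm{rank}\,Z\le km. \tag{A2}
$$

This is the low rank identity behind [12,13].

## Appendix B: Proof of Lemma 1

We use the following form of von Neumann's inequality. Suppose that $A+A^*\le0$. Let $f_1,f_2$ be rational functions, bounded on $\mathrm{Re}\,z\le0$, with $|f_1|^2+|f_2|^2\le1$ on the imaginary axis. Then

$$
f_1(A)f_1(A)^*+f_2(A)f_2(A)^*\le\mathbb 1. \tag{B1}
$$

This follows from the Sz.-Nagy dilation theorem [17] applied to the contraction $(\mathbb 1+A)(\mathbb 1-A)^{-1}$.

Let $\omega_0$ be the center of the band, and fix $t>0$ and $0<\delta'<1$. All constants below depend only on $t$ and $\delta'$. Note that $\ell$ is large whenever $\ell/\kappa$ is.

*Choice of $b$.* Take $q$ points $\zeta_a$ with real part $h>0$ and imaginary parts equally spaced in $[-\frac12-\sqrt h,\frac12+\sqrt h]$. Put

$$
\theta(u)=\frac1{2\pi q}\sum_{a=1}^q\frac{2h}{|iu-\zeta_a|^2}.
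$$

As $q\to\infty$, $\theta$ converges uniformly on $|u|\le\frac12$ to a function that is at least $\frac2\pi\arctan(h^{-1/2})/(1+2\sqrt h)$. We can therefore fix $h$ and then $q$ so that $\theta\ge1/(1+\delta')$ on this interval. Define

$$
b(z)=\prod_{a=1}^qb_{\ell\zeta_a}(z)^{p},\qquad p=\Big\lceil\frac{(1+\delta')t\ell}{2\pi q}\Big\rceil .
$$

For large $\ell$, the matrix $Z$ in (A2) has rank at most $mpq\le(1+2\delta')tN_\ell$.

On the line $z=-1+i\ell u$,

$$
|b_{\ell\zeta_a}(z)|^2=1-\frac{4h/\ell}{|iu-\zeta_a-1/\ell|^2}\le\exp\Big(-\frac{4h\gamma}{\ell\,|iu-\zeta_a|^2}\Big),\qquad \gamma=\Big(1+\frac1{h\ell}\Big)^{-2}.
$$

Multiplying these bounds, and using $1-e^{-\gamma s}\ge\gamma(1-e^{-s})$ for $s\ge0$, gives

$$
1-|b(z)|^2\ge\frac\gamma{\psi(u)},\qquad \psi(u)=\frac1{1-e^{-2(1+\delta')t\theta(u)}}. \tag{B2}
$$

For $|u|\le\frac12$ we have $\psi(u)\le1/(1-e^{-2t})$.

*Factorization.* The function $\psi(u)/(1+u^2)$ is continuous and positive, with the same finite positive limit at $u=\pm\infty$. Regard it as a function of $(1+iu)/(1-iu)$ on the unit circle. By trigonometric approximation and the Fejér–Riesz theorem, there is a polynomial $U$ without zeros in the closed unit disk such that

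$$
P(z)=(1-z)\,U\Big(\frac{1+z}{1-z}\Big)\quad\text{satisfies}\quad(1+\delta')\psi(u)\le|P(iu)|^2\le(1+2\delta')\psi(u).
$$

The logarithmic derivative of $P$ is bounded on $\mathrm{Re}\,z\le0$, and $\gamma\to1$ as $\ell\to\infty$. For large $\ell$, (B2) thus implies

$$
|b(z)|^2+|P(z/\ell)|^{-2}\le1\qquad\text{on }\mathrm{Re}\,z=-1 .
$$

Because $S\ge\mathbb 1$, we may apply (B1) to $A=G+\mathbb 1$, with $f_1(z)=b(z-1)$ and $f_2(z)=1/P((z-1)/\ell)$. Write $\hat P=P(G/\ell)$. Then (A2) and $R_\pm\le\mathbb 1$ give

$$
E_\pm+Z\ge\mathbb 1-b(G)b(G)^*\ge(\hat P^*\hat P)^{-1}.
$$

The difference $E_\pm^{-1}-(E_\pm+Z)^{-1}$ has rank at most that of $Z$. Every vector $\chi$ in its kernel satisfies

$$
\chi^*E_\pm^{-1}\chi\le|\hat P\chi|^2. \tag{B3}
$$

*Restriction to the band.* The function $P$ is a multiple of $1-z$ plus a polynomial in $(1-z)^{-1}$. A matrix with $A+A^*\le0$ obeys $\|(\mathbb 1-A)^{-1}\|\le1$. By the resolvent identity, $P$ is therefore Lipschitz on such matrices, with a constant independent of their dimension. Hence

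$$
\big\|\hat P-P\big(\pm i(\Omega-\omega_0)/\ell\big)\big\|=O(\kappa/\ell).
$$

For a unit vector $\chi$ in the band and large $\ell/\kappa$, this gives

$$
|\hat P\chi|^2\le\Big(\max_{|u|\le1/2}|P(iu)|+O(\kappa/\ell)\Big)^2\le\frac{1+3\delta'}{1-e^{-2t}} .
$$

Together with (B3) and the min–max principle, we obtain

$$
\beta_i^\pm\le\frac{1+3\delta'}{1-e^{-2t}}-\frac12\qquad\text{for all }i>(1+2\delta')tN_\ell . \tag{B4}
$$

At $\delta'=0$ the right side is $\frac12\coth t$. This function is continuous on $[t_0/2,\infty)$ and has a limit at infinity. Applying (B4) to a sufficiently long and fine finite grid of values of $t$, with $\delta'$ small, proves Lemma 1. ∎
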